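\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\draw}{\operatorname{draw}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Eavesdropping on No-Regret Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms that play the same game can become correlated, but all they have in common is a history that everybody sees. Can a player who watches them read this correlation and profit from it? Can they hide it from him?

D'Andrea showed that an optimizer facing several no-regret learners can guarantee the correlated Stackelberg value, which is what he would get if their correlation were secret. We ask whether this bound is tight when every player runs in polynomial time. Suppose that the learners do not distinguish actions of the optimizer that give them the same payoffs. Our main result is that the bound is tight in every game if and only if infinitely-often key agreement exists. Without key agreement, we find the exact value of every game in which the optimizer does not affect the learners' payoffs, for any number of learners. For instance, in a $2\times2$ coordination game, the rate at which he can be sure to predict a learner's next move is $1/2$ if key agreement exists and $3/5$ if it does not. Finally, we show that the assumption on the learners matters. Relative to an oracle, key agreement is impossible, and yet learners who watch the optimizer make the bound tight by turning his own computations against him.
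\end{abstract}

\section{Introduction}

Take a finite repeated game in which one player, the optimizer, faces several learners who use no-regret algorithms. D'Andrea \cite{DA} proved that the optimizer can guarantee the correlated Stackelberg value. He repeats a mixed action, the learners' empirical play approaches the correlated equilibria of the induced game, and he counts on the worst of them.

This value treats the correlation as if it came from a device that the optimizer cannot see. However, the model contains no such device. In Counterexample 3.2 of \cite{DA} the learners correlate by following a cycle of length three. Anyone could predict this cycle, but the optimizer there has a single action and cannot use the prediction. Can no-regret learners keep their correlation secret when all their communication is public? If they cannot, how much more does the optimizer get? Neither question arises with one learner.

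Let $v$ be the correlated Stackelberg value. We first identify a value $w\geq v$, sometimes strictly larger, which is exactly what an optimizer with unlimited computing power can guarantee against all no-regret algorithms. We then require every player to run in polynomial time. Call a learner \emph{incurious} if she does not distinguish actions of the optimizer that give all the learners the same payoffs. Every algorithm whose input is its sequence of payoff vectors is incurious. We prove three statements.
\begin{enumerate}
\item If infinitely-often key agreement exists, incurious no-regret learners can hold the optimizer to $v$ in every game.
\item If it does not exist, the optimizer guarantees $w-\epsilon$ against incurious no-regret learners in every game where he does not affect their payoffs. He needs to know only the exponent of their running time.
\item Relative to an oracle, infinitely-often key agreement does not exist, but learners who observe the optimizer's actions can still hold him to $v$ in every game.
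\end{enumerate}
By the first two statements, the tightness of D'Andrea's theorem for efficient incurious learners is equivalent to a basic open assumption of public-key cryptography. Without key agreement we do not determine the value for general games and learners. The third statement shows that no relativizing argument can prove it to be $w$.

\paragraph{Other related work}
The case of one learner is due to Deng, Schneider and Sivan \cite{DSS}. Collina, Fullerton, Liu and Weinberg \cite{CFLW} study several independent learners against an optimizer who is shown their current mixed actions. They characterize the convex sets that such learners can approach by Blackwell's halfspace condition \cite{Bl}. Our preliminary upper bound $w$ is an application of this condition, and the matching lower bound is a merging argument as in \cite{So,KL}. Our main results concern an optimizer who must compute his predictions from the realized play.

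The idea that public-key cryptography lets players correlate in front of an efficient opponent is Gossner's \cite{Go}; see also \cite{HPS}, and \cite{DHR,HNR} for cryptographic cheap talk. Statement 1 combines this idea with approachability. The closest work to statement 2 is the dichotomy of Haitner, Nissim, Omri, Shaltiel and Silbak \cite{HNOSS}: the one-bit outputs of a two-party protocol either look independent given the transcript, or yield infinitely-often key agreement. We need a version for any number of parties and any finite outputs. We keep their plan, which is to forecast the outputs and extract a key from the remaining correlation, but we obtain the forecast by compactness. Statement 3 has, to our knowledge, no counterpart in this literature. Its proof uses the attack of Impagliazzo and Rudich \cite{IR}. In spirit it is related to the use of an algorithm to find its own hard instances \cite{GST}.

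\section{Model}

\subsection{Games and Values}

The game $G$ has $n$ players, finite action sets $A_i$ and rational payoffs $u_i$, extended linearly to distributions. Player $n$ is the optimizer. The other $m=n-1$ players are the learners, and each has at least two actions. We write an action profile as $a=(b,\theta)\in A_{-n}\times A_n$. Let $X\subseteq\Delta(A_{-n})$ be the set of product distributions. Implicit constants may depend on $G$.

The \emph{regret vector} $r(a)$ has either the internal coordinates
\[
r_{i,p,q}(a)=\ind_{a_i=p}\,\bigl(u_i(q,a_{-i})-u_i(a)\bigr),\qquad i\leq m,\quad p,q\in A_i,
\]
or the external coordinates $r_{i,q}=\sum_p r_{i,p,q}$. We fix one of the two choices. Everything below holds for both.

\begin{definition}
For a vector $\lambda\geq0$ let $U_\lambda=u_n+\lambda\cdot r$. Define
\[
v=\sup_{y\in\Delta(A_n)}\ \min_{\substack{\Phi\in\Delta(A_{-n})\\ r(\Phi,y)\leq0}}u_n(\Phi,y),
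\qquad\qquad
w=\sup_{\lambda\geq0}\ \min_{x\in X}\ \max_{\theta\in A_n}U_\lambda(x,\theta).
\]
\end{definition}

Thus $v$ is the value $v_{corr}$ of \cite{DA} for internal regret, and the Hannan value $v_h$ for external regret. Linear programming duality for each $y$, followed by the minimax theorem for each $\lambda$, gives
\begin{equation}\label{dual}
v=\sup_{\lambda\geq0}\ \min_{\Phi\in\Delta(A_{-n})}\ \max_{\theta\in A_n}U_\lambda(\Phi,\theta).
\end{equation}

\begin{remark}
Let $V_{mixed}$ be the optimistic Stackelberg value when the learners answer with a mixed Nash equilibrium. Then
\[
v\leq w\leq V_{mixed}.
\]
The first inequality follows from \eqref{dual}, and is an equality if $m=1$. For the second we argue as in \cite{CFLW}. Take a Nash equilibrium $(x,y)$ of the game in which $u_n$ is replaced by $U_\lambda$. Then $r(x,y)\leq0$, so $\max_\theta U_\lambda(x,\theta)=U_\lambda(x,y)\leq u_n(x,y)\leq V_{mixed}$. In particular $v$ and $w$ are finite. By the Tarski--Seidenberg theorem they are algebraic numbers.
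\end{remark}

\subsection{No-Regret Algorithms}

The game is repeated forever, and the profile $a^t=(b^t,\theta^t)$ is revealed after round $t$. The players randomize independently and have no other way to communicate. Let $\bar u_M=\frac1M\sum_{t\leq M}u_n(a^t)$.

\begin{definition}
A strategy of learner $i$ has \emph{no regret} if, against all strategies of the other players, each of her coordinates of $\frac1M\sum_{t\leq M}r(a^t)$ has upper limit at most $0$ almost surely.
\end{definition}

An \emph{algorithm} is a Turing machine, with private coins and private memory, that outputs an action in each round. By Kuhn's theorem it is equivalent to a behavior strategy. It is \emph{efficient} if its running time in round $t$ is polynomial in $t$. An efficient no-regret algorithm must still have no regret against inefficient opponents.

\begin{definition}
Write $\theta\sim\theta'$ if $u_i(\cdot,\theta)=u_i(\cdot,\theta')$ for every learner $i$. A learner is \emph{incurious} if she uses only $b^t$ and the class of $\theta^t$ from each round. The game is a \emph{spectator game} if there is only one class.
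\end{definition}

Both counterexamples of \cite{DA} are spectator games, and so is the game in the hardness proof of \cite{CFLW}.

\subsection{Key Agreement}

A \emph{protocol} is run on input $1^\kappa$ by probabilistic polynomial-time parties with independent coins. All messages are public, and $\tau$ denotes the transcript. All algorithms are uniform and receive $1^\kappa$.

\begin{definition}
Let $I\subseteq\mathbb N$ be infinite. A two-party protocol with outputs $Y_1,Y_2\in\{\pm1\}$ is a \emph{key agreement on $I$} if $\Prob(Y_1\neq Y_2)$ is $\kappa^{-\omega(1)}$ along $I$, and so is $|\E[Y_1D(\tau)]|$ for every efficient $D$ with values $\pm1$. \emph{Infinitely-often key agreement exists} if there is a key agreement on some infinite set.
\end{definition}

\begin{remark}\label{selftest}
For any polynomial $p$, we may assume that $\Prob(Y_1\neq Y_2)\leq1/p(\kappa)$ for \emph{every} $\kappa$. Indeed, let the first party begin by simulating $p(\kappa)$ runs. If one of them ends in disagreement, she says so and both parties output $1$. An error probability $e$ becomes $e(1-e)^{p(\kappa)}\leq1/p(\kappa)$. Along $I$ the protocol changes with negligible probability.
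\end{remark}

We will use three known results. The reductions behind the first two preserve the parameter $\kappa$, so they apply along any set $I$.

\begin{theorem}[Holenstein \cite{Ho}; see also \cite{HNOSS}]\label{amp}
For every $\gamma>0$ there is $\eta>0$ with the following property. Suppose that a two-party protocol has $\E[Y_1Y_2]\geq\gamma$ for all large $\kappa\in I$. Suppose also that every efficient $D$ with values $\pm1$ has $|\E[Y_1D(\tau)]|\leq\eta$ and $|\E[Y_2D(\tau)]|\leq\eta$ for all large $\kappa\in I$. Then there is a key agreement on $I$.
\end{theorem}

\begin{theorem}[\cite{IL,HILL}]\label{prg}
If there is a key agreement on $I$, there is a pseudorandom generator on $I$. It turns a uniform seed of length polynomial in $\kappa$ into a stream of bits, the first $N$ of which are computable in time polynomial in $\kappa$ and $N$. Along $I$, efficient algorithms distinguish a prefix of polynomial length from a uniform string only with negligible advantage.
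\end{theorem}

\begin{theorem}[Impagliazzo and Rudich \cite{IR}; Barak and Mahmoody \cite{BM}]\label{ir}
Suppose that a two-party protocol uses a random oracle and a $\mathrm{PSPACE}$-complete oracle, and that $\Prob(Y_1\neq Y_2)=O(\kappa^{-3})$. Then an efficient algorithm with the same oracles computes $Y_1$ from $\tau$ with error probability $O(\kappa^{-3})$. Both probabilities include the choice of the random oracle.
\end{theorem}

\section{Preliminary Results}

This section shows that $w$ is the value against algorithms when the optimizer's computations are unrestricted. We begin with two tools from which all our learners are built. The first is Blackwell's strategy on a grid.

\begin{lemma}\label{plan}
Let $(\mathcal K,z)$ be $(\Delta(A_{-n}),v)$ or $(X,w)$. Let $N\geq2$ and $d=\lceil\log_2N\rceil$. There is a deterministic rule, computable in time polynomial in $N$, that chooses $\Phi_s\in\mathcal K$ from the classes of $\theta_1,\dots,\theta_{s-1}$ so that, for every sequence $(\theta_s)$ and every $S\leq N$,
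\[
\sum_{s\leq S}\bigl(u_n(\Phi_s,\theta_s)-z\bigr)\leq O(\sqrt N),
\qquad
\sum_{s\leq S}r(\Phi_s,\theta_s)\leq O(\sqrt N)\quad\text{coordinatewise}.
\]
The probabilities of $\Phi_s$ in the first case, and of its factors in the second, are multiples of $2^{-d}$.
\end{lemma}

\begin{proof}
For every $(\lambda_0,\lambda)\geq0$ there is $\Phi\in\mathcal K$ such that
\begin{equation}\label{half}
\lambda_0\bigl(u_n(\Phi,\theta)-z\bigr)+\lambda\cdot r(\Phi,\theta)\leq0\qquad\text{for all }\theta.
\end{equation}
For $\lambda_0>0$ this follows from \eqref{dual} or the definition of $w$. The case $\lambda_0=0$ follows by compactness.

Since $z$ is algebraic, we can compute a rational $z'\in[z,z+1/N]$. The vector
\[
g(\Phi,\theta)=\Bigl(\max_{\theta'\sim\theta}u_n(\Phi,\theta')-z',\ r(\Phi,\theta)\Bigr)
\]
depends only on the class of $\theta$. Let $R_s=\sum_{l\leq s}g(\Phi_l,\theta_l)$, with positive part $R_s^+$. Among the polynomially many grid points, choose $\Phi_s$ to minimize $\max_\theta R_{s-1}^+\cdot g(\Phi,\theta)$. By \eqref{half} the minimum is at most $O(\|R_{s-1}^+\|/N)=O(1)$. Hence
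\[
\|R_s^+\|^2\leq\|R_{s-1}^++g(\Phi_s,\theta_s)\|^2\leq\|R_{s-1}^+\|^2+O(1),
\]
and $\|R_S^+\|=O(\sqrt N)$.
\end{proof}

We call $(\Phi_s)$ the \emph{plan for $z$}. For the plan for $v$, let $\draw(\Phi_s,\cdot):\{0,1\}^d\to A_{-n}$ be the quantile map, for a fixed order on $A_{-n}$. It sends the uniform distribution to $\Phi_s$.

The second tool ensures no regret against arbitrary opponents. Our learners cut time into blocks. Block $j$ has $N_j=\Theta(j^\beta)$ \emph{playing rounds}, for some $\beta>0$. It also has $o(N_j)$ \emph{talking rounds}, in which the learners broadcast bits by using two of their actions as $0$ and $1$. The plan restarts in each block and follows the playing rounds only.

Each learner has a \emph{safeguard}. In a block with $N$ playing rounds, it fires as soon as one of her regret coordinates, summed over these rounds, exceeds $N/\sqrt{\log N}$. For the remaining playing rounds of the block she then uses a fresh copy of a standard efficient no-internal-regret algorithm \cite{HM,CL}. Its regret over at most $N$ rounds exceeds $N^{2/3}$ with probability $\exp(-N^{\Omega(1)})$.

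\begin{lemma}\label{safe}
\begin{enumerate}
\item[(i)] A learner with a safeguard has no regret, whatever she does before it fires.
\item[(ii)] Let $(\Phi_s)$ be the plan for $z$ in a block with $N$ playing rounds. Suppose that, until a safeguard fires, $b_s$ has conditional law $\Phi_s$ given the past and $\theta_s$. Then with probability $1-\exp(-N^{\Omega(1)})$ no safeguard fires, and the optimizer earns at most $Nz+o(N)$ in the block.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Outside events whose probabilities are summable in $j$, each of her regret coordinates grows by at most $o(N_j)$ in block $j$. The Borel--Cantelli lemma gives the claim at the ends of the blocks. A single block is negligible compared with the time before it.

(ii) Apply Azuma's inequality, stopping when a safeguard first fires. With the stated probability, all partial sums of $u_n$ and $r$ are within $N^{2/3}$ of the planned ones. By Lemma \ref{plan}, for large $N$ the regrets then stay below $N/\sqrt{\log N}$, and the payoff bound follows.
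\end{proof}

\begin{theorem}\label{unbounded}
Let $G$ be any game and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] There are efficient incurious no-regret learners against whom every strategy of the optimizer has $\limsup\bar u_M\leq w$ almost surely.
\item[(ii)] The optimizer has one strategy with $\liminf\bar u_M\geq w-\epsilon$ almost surely against every profile of no-regret algorithms.
\item[(iii)] If $\mathrm P=\mathrm{NP}$, then against each efficient no-regret profile he has an efficient strategy with this guarantee.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $N_j=j+1$ and no talking rounds. Each learner plays her factor of the plan for $w$, with a safeguard. Apply Lemma \ref{safe} and the Borel--Cantelli lemma.

(ii) Choose a rational $\lambda\geq0$ with $\min_{x\in X}\max_\theta U_\lambda(x,\theta)\geq w-\epsilon$. There are countably many profiles of algorithms; give the $j$-th one prior probability $2^{-j}$. In round $t$ the optimizer forms the Bayesian prediction $P_t$ of $b^t$ and plays a maximizer of $U_\lambda(P_t,\cdot)$.

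Suppose that the learners use profile $j$. Let $x_t\in X$ be the law of $b^t$ given the history. The chain rule for relative entropy gives $\sum_t\E\,\mathrm{KL}(x_t\|P_t)\leq j\log2$. By Pinsker's inequality, $x_t-P_t\to0$ almost surely. Therefore $U_\lambda(x_t,\theta^t)\geq w-\epsilon-o(1)$. The strong law for bounded martingale differences now gives
\[
\liminf_M\Bigl(\bar u_M+\lambda\cdot\frac1M\sum_{t\leq M}r(a^t)\Bigr)\geq w-\epsilon\qquad\text{almost surely}.
\]
The second term has upper limit at most $0$, because the learners have no regret.

(iii) Given the history, the coins of a learner are uniform among those consistent with her past actions. If $\mathrm P=\mathrm{NP}$, approximate counting \cite{St} computes $x_t$ within $1/t$ in polynomial time. Use this estimate as $P_t$ in (ii).
\end{proof}

The next example shows that $w$ can exceed $v$, and that the no-regret property alone can be the cause.

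\begin{example}\label{ex}
Two learners play a coordination game with common payoff
\[
\bordermatrix{ & L & R\cr T & 2 & 0\cr B & 0 & 1}.
\]
The optimizer is a spectator. He names $T$ or $B$, and earns $1$ if learner 1 plays that action and $0$ otherwise. With two actions, the two notions of regret coincide. We claim that
\[
v=\tfrac12,\qquad w=\tfrac35 .
\]
A uniform guess earns $1/2$, and no guess earns more against the correlated equilibrium $\frac12(T,L)+\frac12(B,R)$. So $v=1/2$.

For a product distribution $x$, the best guess is wrong with probability
\[
\min(x_{TL},x_{BL})+\min(x_{TR},x_{BR})\leq\tfrac25x_{TL}+\tfrac35x_{BL}+x_{TR}.
\]
Put weight $\frac1{10}$ on $r_{1,B,T}(x)=2x_{BL}-x_{BR}$ and weight $\frac3{10}$ on $r_{2,R,L}(x)=2x_{TR}-x_{BR}$. Then
\[
\max_\theta U_\lambda(x,\theta)\geq1-\tfrac25(x_{TL}+x_{BL}+x_{TR}+x_{BR})=\tfrac35 .
\]
Conversely, let $x'=(\frac12T+\frac12B,\,L)$ and $x''=(\frac13T+\frac23B,\,R)$. The mixture $\frac25x'+\frac35x''$ gives probability $\frac25$ to $(B,R)$ and $\frac15$ to each other cell, so it is a correlated equilibrium. Hence, for every $\lambda\geq0$,
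\[
\tfrac25\max_\theta U_\lambda(x',\theta)+\tfrac35\max_\theta U_\lambda(x'',\theta)\leq\tfrac25\cdot\tfrac12+\tfrac35\cdot\tfrac23=\tfrac35 .
\]
So $w=3/5$. Learner 1 could be unpredictable by tossing a fair coin, but then one of the learners would have regret.
\end{example}

\section{Main Result}

From now on the optimizer is efficient too. In Theorem 4.3 of \cite{DA}, a guarantee is a lower bound on $\E[\bar u_M]$ for all large $M$. The following definition says that no guarantee above $z$ is possible.

\begin{definition}
A profile of learners \emph{holds the optimizer to $z$} if $\liminf_M\E[\bar u_M]\leq z$ for every efficient strategy of the optimizer.
\end{definition}

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Infinitely-often key agreement exists.
\item[(b)] In every game, some efficient incurious no-regret learners hold the optimizer to $v$.
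\item[(c)] In some spectator game, some efficient incurious no-regret learners hold the optimizer to a number smaller than $w$.
\end{enumerate}
\end{theorem}

So the value of a spectator game between efficient players, with incurious learners, is $v$ or $w$ and never lies strictly between them. The same alternative holds in all these games.

The main step is the following lemma. It says that, without key agreement, a team whose messages are public does no better against an efficient listener than by randomizing independently.

\begin{lemma}\label{listen}
Suppose that infinitely-often key agreement does not exist. Consider a protocol among $m$ parties in which party $i$ outputs $b_i\in A_i$. Let $g:A_{-n}\times A_n\to\mathbb Q$ and $z=\min_{x\in X}\max_\theta g(x,\theta)$. For every $\epsilon>0$ there is an efficient algorithm $F$ with
\[
\E\bigl[g(b,F(\tau))\bigr]\geq z-\epsilon\qquad\text{for all large }\kappa.
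\]
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for some $\epsilon$. We construct a key agreement.

\emph{Step 1: a limit of all efficient observations.}
Let $\rho$ be an infinite tape of fair bits, independent of the protocol. List as $D_1,D_2,\dots$ the deterministic algorithms with a polynomial clock that read $1^\kappa$, $\tau$ and $\rho$, and output $\pm1$. Put $Z_j=D_j(\tau,\rho)$ and
\[
V_j(\kappa)=\max_{\phi:\{\pm1\}^j\to A_n}\E\bigl[g(b,\phi(Z_1,\dots,Z_j))\bigr].
\]
For fixed $j$, an efficient algorithm earns $V_j(\kappa)-o(1)$: it compares the finitely many maps $\phi$ on $\kappa$ simulated runs and uses the best one. So $V_j(\kappa)\leq z-\epsilon/2$ for infinitely many $\kappa$. Choose $\kappa_1<\kappa_2<\cdots$ with $V_j(\kappa_j)\leq z-\epsilon/2$. Since $V_j$ is nondecreasing in $j$, we have $V_j(\kappa_l)\leq z-\epsilon/2$ for all $l\geq j$.

The space $A_{-n}\times\{\pm1\}^{\mathbb N}$ is compact and metrizable. Hence the law of $(b,Z_1,Z_2,\dots)$ converges weakly along a subsequence $I$ of $(\kappa_l)$. Call the limit $\Prob_\infty$. Under $\Prob_\infty$, let $P_j$ be the conditional law of $b$ given $Z_1,\dots,Z_j$, and let $P$ be its conditional law given all the $Z_j$. Then
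\[
\E_\infty\max_\theta g(P_j,\theta)=\lim_{\kappa\in I}V_j(\kappa)\leq z-\epsilon/2 .
\]
By martingale convergence, $\E_\infty\max_\theta g(P,\theta)<z$. Therefore the support of the law of $P$ contains a distribution $P^*\notin X$.

\emph{Step 2: a recognizable event on which the correlation is secret.}
Since $P^*$ is not a product, $b_i$ and $b_{-i}$ are dependent under $P^*$ for some $i$. So there are $p$ and $q$ such that the functions
\[
f_1(b)=\ind_{b_i=p}-P^*(b_i=p),\qquad f_2(b)=\ind_{b_{-i}=q}-P^*(b_{-i}=q)
\]
satisfy $\gamma:=\E_{P^*}[f_1f_2]>0$. Both take values in $[-1,1]$ and have mean zero under $P^*$. Let $\eta\leq\gamma/2$ be given by Theorem \ref{amp} for $\gamma/2$.

The event $\{\|P-P^*\|_1<\eta/4\}$ has positive probability and is determined by the $Z_j$. By L\'evy's zero--one law, its conditional probability exceeds $1-\eta/8$ given some event $C$ that has positive probability and depends on finitely many $Z_j$. Thus $\E_\infty[\|P-P^*\|_1\mid C]<\eta/2$. Conditioning on all the $Z_j$, we obtain for every $j$
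\begin{equation}\label{secret}
\E_\infty[f_1f_2\mid C]>\gamma-\frac\eta2,\qquad
\bigl|\E_\infty[f_1Z_j\mid C]\bigr|<\frac\eta2,\qquad
\bigl|\E_\infty[f_2Z_j\mid C]\bigr|<\frac\eta2 .
\end{equation}
Each inequality involves finitely many coordinates. So each holds in the actual protocol for all large $\kappa\in I$.

\emph{Step 3: the key agreement.}
Alice runs party $i$, Bob runs all the other parties, and they publish all messages. Alice then draws and publishes a prefix of $\rho$, of fixed polynomial length, that suffices to decide $C$. They repeat this independently until $C$ occurs, at most $\kappa$ times. Along $I$ they succeed with probability $1-o(1)$. Let $b$ be the outputs of the last run. Alice knows $f_1(b)$ and Bob knows $f_2(b)$. Using private coins, they output signs $Y_1$ and $Y_2$ with these conditional means. By \eqref{secret}, $\E[Y_1Y_2]\geq\gamma/2$ for large $\kappa\in I$.

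Let $D$ be an efficient eavesdropper. Given success, the last run is distributed as one run conditioned on $C$, independently of the earlier runs. Consider the algorithm that, given $(\tau,\rho)$, simulates the repeated protocol, replaces its last run by $\tau$ and the prefix of $\rho$, and applies $D$. It takes all its coins from the rest of $\rho$. This algorithm is some $D_j$, so along $I$
\[
\E[Y_lD]=\E[f_lZ_j\mid C]+o(1),\qquad l=1,2 .
\]
By \eqref{secret} and Theorem \ref{amp} there is a key agreement on $I$, a contradiction.
\end{proof}

The lemma gives a guarantee that, like the one in \cite{DA}, does not require knowing the learners' algorithms.

\begin{theorem}\label{noka}
Suppose that infinitely-often key agreement does not exist. Let $G$ be a spectator game, $c\in\mathbb N$ and $\epsilon>0$. The optimizer has one efficient strategy with $\liminf_M\E[\bar u_M]\geq w-\epsilon$ against all incurious no-regret learners that run in time $O(t^c)$ in round $t$.
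\end{theorem}

\begin{proof}
Choose a rational $\lambda\geq0$ with $\min_{x\in X}\max_\theta U_\lambda(x,\theta)\geq w-\epsilon/2$. Enumerate the profiles of machines that read only the learners' actions, so that each profile appears infinitely often. In profile $j$, stop each machine after $jt^c$ steps in round $t$, with a default action. Every profile in the statement appears unchanged in this list.

Let $\langle j,t\rangle$ be the Cantor pairing. On parameter $\kappa=\langle j,t\rangle$, consider the protocol that runs profile $j$ for $t$ rounds, with transcript $(b^1,\dots,b^{t-1})$ and outputs $b^t$. It takes time polynomial in $\kappa$. Let $F$ be given by Lemma \ref{listen} for $U_\lambda$ and $\epsilon/2$. In round $t$, expert $j$ recommends the action that $F$ computes from the history with parameter $\langle j,t\rangle$. Against profile $j$, this recommendation has expected $U_\lambda$-payoff at least $w-\epsilon$ for all large $t$.

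The optimizer cuts time into intervals of lengths $1,2,3,\dots$. In interval $k$ he runs exponential weights on experts $1,\dots,k$ with payoff $U_\lambda$. His expected regret in this interval is $O(\sqrt{k\log k})$ \cite{CL}. The learners are incurious and $G$ is a spectator game, so his actions do not affect the sequence $(b^t)$. Hence
\[
\liminf_M\E\Bigl[\bar u_M+\lambda\cdot\frac1M\sum_{t\leq M}r(a^t)\Bigr]\geq w-\epsilon .
\]
By no regret and Fatou's lemma, the expectation of the second term has upper limit at most $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Example \ref{ex} shows that (b) implies (c), and Theorem \ref{noka} shows that (c) implies (a). It remains to deduce (b) from a key agreement on a set $I$.

\emph{Sharing a stream.}
For a parameter $\kappa$, learner 1 draws a seed for the generator of Theorem \ref{prg}. She sends each of its bits to each other learner, masked by her output in an independent run of the key agreement. By Remark \ref{selftest} we may assume that, for every $\kappa$, all learners recover the seed except with probability $\kappa^{-3}$. Along $I$, the pair
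\begin{equation}\label{pair}
(\text{transcript},\ \text{a prefix of polynomial length of learner 1's stream})
\end{equation}
is computationally indistinguishable from the transcript together with an independent uniform string. To see this, replace the masks by independent uniform bits one at a time, then replace the stream, and then restore the masks.

\emph{The learners.}
In block $k\geq2$ they share a stream for every integer $\kappa\in[\sqrt k,k]$. This fits in $k^c$ talking rounds, for a constant $c$, and does not depend on the optimizer's actions. The block then has $N_k=k^{c+1}$ playing rounds. Each learner adds her streams bit by bit modulo $2$ and cuts the result into strings $\xi_1,\dots,\xi_{N_k}\in\{0,1\}^d$. In playing round $s$ she plays her component of $\draw(\Phi_s,\xi_s)$, where $(\Phi_s)$ is the plan for $v$. She uses a safeguard. These learners are efficient and incurious, and they have no regret by Lemma \ref{safe}(i).

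\emph{The optimizer's payoff.}
Fix an efficient optimizer. For $\kappa\in I$, let $M_\kappa$ be the last round of block $\kappa^2$. All blocks $k\in[\kappa,\kappa^2]$ use the parameter $\kappa$, and their playing rounds form a fraction $1-o(1)$ of the first $M_\kappa$ rounds.

Consider the following test of a pair as in \eqref{pair}. It chooses $k\in[\kappa,\kappa^2]$ with probability proportional to $N_k$ and simulates the game through block $k$. For the parameter $\kappa$ in that block, it inserts the given transcript and hands the given stream to all the learners. It returns the optimizer's average payoff in the playing rounds of block $k$. The test is bounded and runs in time polynomial in $\kappa$.

On the real pair its expectation is $\E[\bar u_{M_\kappa}]+o(1)$, since the learners' seeds for $\kappa$ differ with probability at most $\kappa^{-3}$. Now let the stream be uniform and independent. The seeds for all the other parameters of block $k$ agree with probability $1-o(1)$. When they do, the $\xi_s$ are common to the learners, uniform, and independent of everything else. By Lemma \ref{safe}(ii) the expectation is then at most $v+o(1)$. Indistinguishability gives $\E[\bar u_{M_\kappa}]\leq v+o(1)$ along $I$.
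\end{proof}

\begin{remark}
Ordinary key agreement is the case $I=\mathbb N$. Since $M_{\kappa+1}/M_\kappa\to1$, the same learners then enforce $\limsup_M\E[\bar u_M]\leq v$.
\end{remark}

We finish with learners who watch the optimizer. The proof of Theorem \ref{noka} then becomes circular: the optimizer is part of the protocol, and the algorithm that attacks this protocol may need more time than he has. The next theorem shows that the obstacle is real. The learners leave a few hidden rounds in which none of them knows the shared secret. An optimizer who attacks the other rounds also attacks these, and so gives them answers that they could not have computed. The oracle lets them trade these answers for a stronger secret.

\begin{theorem}\label{oracle}
There is an oracle relative to which both statements hold.
\begin{enumerate}
\item[(i)] Infinitely-often key agreement does not exist.
\item[(ii)] In every game there are efficient no-regret learners against whom every efficient optimizer has $\limsup\bar u_M\leq v$ almost surely.
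\end{enumerate}
\end{theorem}

\begin{proof}
We draw the oracle at random and show that almost every draw works.

\emph{Step 1: the oracle.}
For each $k\geq4$ let $N=k^6$ and $d=\lceil\log_2N\rceil$. Let $\delta$ be the largest power of $2$ that is at most $1/\log_2k$. Draw the following independently, from fair bits.
\begin{itemize}
\item For each $\alpha\in\{0,1\}^k$, a uniform label $h(\alpha)\in\{0,1\}^{3k}$, and a set $Q(\alpha)\subseteq\{1,\dots,N\}$ that contains each element independently with probability $\delta$.
\item For each level $\ell\geq0$ and each finite tuple $\pi$ of $3k$-bit strings, uniform strings $\xi^{\ell,\pi}_1,\dots,\xi^{\ell,\pi}_N\in\{0,1\}^d$.
\end{itemize}
A \emph{$(k,\ell)$-ticket} consists of strings $\alpha_1,\dots,\alpha_m\in\{0,1\}^k$, for any $m\geq1$, and rational tables $\psi_1,\dots,\psi_N:\{0,1\}^d\to[-1,1]$, each of mean zero. With $\pi=(h(\alpha_1),\dots,h(\alpha_m))$, it is \emph{valid} if
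\begin{equation}\label{valid}
\sum_{s\in Q(\alpha_1)\cap\dots\cap Q(\alpha_m)}\psi_s(\xi_s^{\ell,\pi})\geq N^{2/3}.
\end{equation}
The oracle decides a $\mathrm{PSPACE}$-complete language. Given $\alpha$, it returns $h(\alpha)$ and the bits that define $Q(\alpha)$. It also answers three kinds of query, in which $k$ and $\ell$ are written in unary.
\begin{itemize}
\item $\mathsf{Test}$ says whether a given $(k,\ell)$-ticket is valid.
\item $\mathsf{Read}(k,\ell,\pi,\alpha)$ returns the strings $\xi_s^{\ell,\pi}$ for $s\notin Q(\alpha)$, provided that $h(\alpha)$ is an entry of $\pi$. If $\ell\geq1$, it answers only when the query includes a valid $(k,\ell-1)$-ticket.
\item $\mathsf{Open}(k,\ell,\pi)$ returns all the $\xi_s^{\ell,\pi}$, provided that the query is padded to length at least $\min(k^\ell,2^k)$.
\end{itemize}

\emph{Step 2: tickets are hard to find.}
We claim that an algorithm running in time $q<\min(k^\ell,2^k)$ satisfies
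\begin{equation}\label{forge}
\Prob\bigl(\text{it submits a valid $(k,\ell)$-ticket}\bigr)\leq(q+1)2^{-k}.
\end{equation}
Except with probability $2^{-k}$, the map $h$ is injective on $\{0,1\}^k$. Assume this. Call $\xi_s^{\ell,\pi}$ \emph{hidden} if $\pi=(h(\alpha_i))_i$ and $s\in\bigcap_iQ(\alpha_i)$ for some strings $\alpha_i$. By injectivity, $\mathsf{Read}$ never returns a hidden string, and the algorithm has no time to $\mathsf{Open}$ one.

Run the algorithm with every $(k,\ell)$-ticket declared invalid. This agrees with the real run up to the first submission of a valid one. Given $h$ and $Q$, the submitted tickets are now independent of the hidden strings. By Hoeffding's inequality, each satisfies \eqref{valid} with probability at most $\exp(-N^{1/3}/2)\leq2^{-k}$. This proves \eqref{forge}.

\emph{Step 3: proof of (i).}
Take a two-party oracle protocol with a polynomial clock. By Remark \ref{selftest} we may assume that its outputs differ with probability at most $\kappa^{-3}$ under every oracle. Let the polynomial $q=q(\kappa)$ bound its total running time. Modify it by declaring invalid every $(k,\ell)$-ticket with $\min(k^\ell,2^k)>q^3\kappa^3$. At most $q^2$ pairs $(k,\ell)$ can occur in its queries. So by \eqref{forge} the run changes with probability $O(\kappa^{-3})$.

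The modified protocol can be run with the $\mathrm{PSPACE}$ oracle and polynomially many lookups of $h$, of $Q$, and of tables $\xi^{\ell,\pi}$ with $\min(k^\ell,2^k)\leq q^4\kappa^3$. These entries form a random oracle, which an eavesdropper can consult in polynomial time using $\mathsf{Open}$. By Theorem \ref{ir}, an efficient eavesdropper finds $Y_1$ with error $O(\kappa^{-3})$ on average over the oracle, in the modified protocol and hence in the unmodified one. These errors are summable. So for almost every oracle his error tends to $0$, and the protocol is not a key agreement on any infinite set. There are countably many protocols, and (i) follows.

\emph{Step 4: the learners.}
Scale the payoffs so that every coordinate of $(u_n,r)$ lies in $[-\frac12,\frac12]$. Epoch $k$ consists of $k$ blocks, each with $N=k^6$ playing rounds and $O(k)$ talking rounds. The level $\ell$ is $0$ at the start of each epoch. A block runs as follows.
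\begin{enumerate}
\item Each learner draws a fresh uniform $\alpha_i\in\{0,1\}^k$ and broadcasts $h(\alpha_i)$. Let $\pi$ be the tuple of labels and write $\xi_s=\xi_s^{\ell,\pi}$. She calls $\mathsf{Read}$, with the stored ticket if $\ell\geq1$.
\item Let $(\Phi_s)$ be the plan for $v$. In playing round $s\notin Q(\alpha_i)$ she plays her component of $\draw(\Phi_s,\xi_s)$. In the other playing rounds she plays a fixed action. She uses a safeguard.
\item The learners broadcast the $\alpha_i$. For each coordinate $g$ of $(u_n,r)$, put
\[
\psi^g_s(\xi)=g(\draw(\Phi_s,\xi),\theta_s)-g(\Phi_s,\theta_s).
\]
For each $g$ and each $S\leq N$, they test the $(k,\ell)$-ticket with tables $\psi_s^g$ for $s\leq S$ and $0$ for $s>S$. If one is valid, they store the first valid one and increase $\ell$ by $1$.
\end{enumerate}
These learners are efficient. By Lemma \ref{safe}(i) they have no regret under every oracle.

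\emph{Step 5: proof of (ii).}
Fix an optimizer with a polynomial clock. The whole play through epoch $k$ takes time at most $k^c$, for some integer $c$. Apply \eqref{forge} with $\ell=c+1$. For large $k$, except with probability $2^{-\Omega(k)}$, the level rises in at most $c+1$ of the $k$ blocks of the epoch.

Fix a block and put $Q=\bigcap_iQ(\alpha_i)$. We claim that, except with probability $2^{-\Omega(k)}$,
\begin{equation}\label{sample}
|Q(\alpha_i)|\leq2\delta N
\quad\text{and}\quad
\Bigl|\sum_{s\leq S}(\ind_{s\in Q}-\delta^m)\,\psi_s^g(\xi_s)\Bigr|\leq N^{2/3}
\qquad\text{for all }i,g,S.
\end{equation}
Consider a second experiment, stopped at the end of the playing rounds of this block. In it, the learners use fresh independent values in place of $h(\alpha_i)$ and $Q(\alpha_i)$, and are handed the corresponding strings $\xi_s$. The $\alpha_i$ are then independent of the play. So the probability that two of them coincide, or that one occurs in a query made so far, is $k^{O(1)}2^{-k}$. Outside this event, overwriting the oracle at the $\alpha_i$ with the fresh values changes no answer and yields the real experiment. In the second experiment, the event $s\in Q$ has probability $\delta^m$ given the oracle, the past play, the earlier memberships and $\theta_s$. The inequalities of Chernoff and Azuma now give \eqref{sample}.

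Suppose that \eqref{sample} holds and that the level does not rise in this block. Then no tested ticket satisfies \eqref{valid}, so
\[
\sum_{s\leq S}\psi_s^g(\xi_s)\leq2\delta^{-m}N^{2/3}\qquad\text{for all }g,S.
\]
Until a safeguard fires, the learners' profile differs from $\draw(\Phi_s,\xi_s)$ in at most $2m\delta N$ rounds. Since $\delta=\Theta(1/\log N)$, Lemma \ref{plan} shows that all realized partial sums of $u_n-v$ and of $r$ are at most $O(N/\log N)$. For large $k$, therefore, no safeguard fires and the average payoff in the block is at most $v+o(1)$.

Thus the average payoff in epoch $k$ is at most $v+o(1)$, except with probability $2^{-\Omega(k)}$. A single epoch is negligible compared with the time before it. By the Borel--Cantelli lemma and Fubini's theorem, for almost every oracle we have $\limsup\bar u_M\leq v$ almost surely. There are countably many games and optimizers, and (ii) follows.
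\end{proof}

\begin{remark}
The proof of Theorem \ref{noka} holds relative to every oracle. Relative to the oracle above, the spectator of Example \ref{ex} therefore predicts efficient incurious no-regret learners at any rate below $3/5$. Yet learners who look at his guesses hold him to $1/2$, although these guesses do not affect their payoffs.

Now add to the learners' payoffs a constant that depends on his guess. This changes neither $v$ nor $w$, but it makes every learner incurious. So a relativizing proof of Theorem \ref{noka} can drop neither the assumption on the learners nor the assumption on the game.
\end{remark}

\begin{thebibliography}{99}

\bibitem{DA} M. D'Andrea. Playing against no-regret players. arXiv:2202.09364, 2022.

\bibitem{DSS} Y. Deng, J. Schneider and B. Sivan. Strategizing against no-regret learners. In \emph{NeurIPS}, 2019.

\bibitem{CFLW} N. Collina, E. J. Fullerton, J. Liu and S. M. Weinberg. Non-manipulability and approachability beyond two-player games. arXiv:2611.33562, 2026.

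\bibitem{Bl} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem{So} R. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. \emph{IEEE Transactions on Information Theory}, 24, 1978.

\bibitem{KL} E. Kalai and E. Lehrer. Rational learning leads to Nash equilibrium. \emph{Econometrica}, 61, 1993.

\bibitem{Go} O. Gossner. Repeated games played by cryptographically sophisticated players. CORE Discussion Paper, 1998.

\bibitem{HPS} J. Y. Halpern, R. Pass and L. Seeman. The truth behind the myth of the folk theorem. \emph{Games and Economic Behavior}, 117, 2019.

\bibitem{DHR} Y. Dodis, S. Halevi and T. Rabin. A cryptographic solution to a game theoretic problem. In \emph{CRYPTO}, 2000.

\bibitem{HNR} P. Hub\'a\v{c}ek, J. B. Nielsen and A. Rosen. Limits on the power of cryptographic cheap talk. In \emph{CRYPTO}, 2013.

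\bibitem{HNOSS} I. Haitner, K. Nissim, E. Omri, R. Shaltiel and J. Silbak. Computational two-party correlation: a dichotomy for key-agreement protocols. \emph{SIAM Journal on Computing}, 49, 2020.

\bibitem{IR} R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In \emph{STOC}, 1989.

\bibitem{GST} D. Gutfreund, R. Shaltiel and A. Ta-Shma. If NP languages are hard on the worst-case, then it is easy to find their hard instances. \emph{Computational Complexity}, 16, 2007.

\bibitem{Ho} T. Holenstein. \emph{Strengthening Key Agreement Using Hard-Core Sets}. PhD thesis, ETH Z\"urich, 2006. See also: Key agreement from weak bit agreement. In \emph{STOC}, 2005.

\bibitem{IL} R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In \emph{FOCS}, 1989.

\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28, 1999.

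\bibitem{BM} B. Barak and M. Mahmoody. Merkle's key agreement protocol is optimal: an $O(n^2)$ attack on any key agreement from random oracles. \emph{Journal of Cryptology}, 30, 2017.

\bibitem{HM} S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68, 2000.

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{St} L. Stockmeyer. On approximation algorithms for \#P. \emph{SIAM Journal on Computing}, 14, 1985.

\end{thebibliography}

\end{document}
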